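# Minimax Estimation for Periodically Correlated Processes with Unknown Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $A\zeta=\int_0^\infty a(t)\zeta(t)\,dt$, where $\sum_j\|a\|_{L^2[j,j+1]}<\infty$, from the past of a complex periodically correlated process. The variance of the process, averaged over a period, is at most one, and the period is unknown. An estimate is judged by the ratio of its greatest mean square error to the minimax linear error for the true period. For every set of $m\ge2$ candidate periods, the best ratio that linear estimates can guarantee for all $a$ has exact order $\log m$. If $m$ is large and the candidates lie within a factor of two of each other, nonlinear estimates cannot improve this order. If $a$ is supported on $[0,N]$, one linear estimate has ratio $O(\log(2+N/T))$ for all periods $T>0$ at once. This order is also sharp as $N/T\to\infty$.

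**Keywords.** Periodically correlated process, unknown period, minimax estimation, adaptive estimation, Nehari problem.

## 1. Introduction

The extrapolation theory of Kolmogorov [1] and Wiener [2] requires the spectral density of the process. Grenander [3] dropped this requirement. He let an opponent choose any stationary process of bounded variance and found the value of the resulting game. Hosoya [4] and Franke [5] treated other classes of spectra. Periodically correlated (PC) processes go back to Gladyshev [6]. Dubovets'ka and Moklyachuk [7] carried Grenander's game over to these processes and expressed its value through the greatest eigenvalue of an operator built from the functional. Later work allows noisy observations [8] and PC increments [9].

The results [7–9] do not need the spectral density, but they need the exact period, and the minimax estimate depends on it. We determine the cost of removing this last assumption, for processes of bounded average variance.

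Theorem 1 concerns functionals with a finite horizon $N$. One linear estimate is minimax up to a factor $C\log(2+N/T)$ for every period $T$, and no estimate, linear or not, improves this order for all such functionals. Theorem 2 concerns an arbitrary horizon and $m$ candidate periods. For linear estimates and the worst functional, the cost has order $\log m$. The constants are absolute, so it does not matter whether the periods are close together, incommensurable, or multiples of one another. We know of no earlier result on this problem.

A logarithmic cost of adaptation is familiar from the work of Lepskii [10] on unknown smoothness. Here it arises although the whole past is observed without noise. In analytic terms, Theorem 2 solves the Nehari problem [11, 12] in $m$ norms at once, with a sharp loss of order $\sqrt{\log m}$. The closest earlier results that we know are those of Kaftal, Larson and Weiss [13] and Pisier [14] on simultaneous analytic approximation in two norms.

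Several tools are borrowed. Lemmas 2 and 3 use the method of Uchiyama's lemma [15], and inequality (14) is a variant of the Stein–Weiss summation lemma [16]. Lemma 6 is a simple case of the uniform dilation phenomenon of Alon and Peres [17]. Lemma 8 is Carleson's construction [18], in the form given by Tao [19].

## 2. Periodically correlated processes and the error for a known period

Write $\mathbf e(x)=\exp(2\pi\mathrm ix)$. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute positive constants.

**Definition 1.** A mean square continuous complex process $\zeta(t)$, $t\in\mathbb R$, with zero mean is PC with period $T$ if its covariance $K_\zeta(t,s)=E\zeta(t)\overline{\zeta(s)}$ satisfies $K_\zeta(t+T,s+T)=K_\zeta(t,s)$. The class $\mathbf Y_T$ consists of all such processes with
$$\frac1T\int_0^TE|\zeta(t)|^2dt\le1 .$$

The period need not be minimal, so stationary processes of variance at most one belong to every $\mathbf Y_T$. In [7] the class is introduced by the pointwise bound $E|\zeta(t)|^2\le P/T$, but the computation there uses its integral over a period. We use the integrated bound, with $P=T$.

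Let $W$ be the space of complex functions with $\|h\|_W=\sum_{j\in\mathbb Z}\|h\|_{L^2[j,j+1]}<\infty$. Let $W_+$ and $W_-$ consist of those supported on $[0,\infty)$ and $(-\infty,0]$. Put
$$\hat h(\lambda)=\int h(t)\mathbf e(\lambda t)\,dt,\qquad S_TF(\lambda)=\sum_{k\in\mathbb Z}F(\lambda+k/T),\qquad [h]_T^2=\sup_\lambda S_T|\hat h|^2(\lambda).$$
With $h_j(u)=h(u+jT)$, Parseval's identity gives
$$S_T|\hat h|^2(\lambda)=T\Big\|\sum_jh_j\,\mathbf e(\lambda jT)\Big\|^2_{L^2[0,T]}.\tag{1}$$
The same computation shows that $\lambda\mapsto(\hat h(\lambda+k/T))_k$ is continuous in $\ell^2$. By (1) and Minkowski's inequality,
$$\sqrt T\,\|h\|_{L^2}\le[h]_T\le C_T\|h\|_W,\qquad [hk]_T\le\|\hat k\|_{L^1}[h]_T ,\tag{2}$$
where $k,\hat k\in L^1$, and $C_T$ is bounded for $1\le T\le2$.

Fix $0\ne a\in W_+$ and let $A\zeta=\int_0^\infty a\zeta\,dt$. We use measurable versions of all processes. An *estimate* $\hat A$ is a Borel function of the observed path in $L^2_{\rm loc}(-\infty,0]$. A *linear estimate* has the form $\hat A_c\zeta=\int_{-\infty}^0c\zeta\,dt$ with $c\in W_-$. Set
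$$\Delta_T(\hat A)=\sup_{\zeta\in\mathbf Y_T}E|A\zeta-\hat A\zeta|^2,\qquad V_T(a)=\inf_{c\in W_-}\Delta_T(\hat A_c).$$
The second formula below is the eigenvalue formula of [7].

**Lemma 1.** *We have $\Delta_T(\hat A_c)=[a-c]_T^2$ and*
$$V_T(a)=T\sup_{\sum|g_n|^2\le1}\int_0^\infty\Big|\sum_{n\ge0}g_na(t+nT)\Big|^2dt.\tag{3}$$

*Proof.* Let $h\in W$ be supported in $[-R,R]$, and let $\zeta\in\mathbf Y_T$. The variables $Z_n=\int h(t-nT)\zeta(t)\,dt$ have equal variances. By Plancherel's theorem,
$$\Big\|\sum g_nh(\cdot-nT)\Big\|_{L^2}^2\le T^{-1}[h]_T^2\sum|g_n|^2.$$
By duality, $\sum_{n=1}^M|Z_n|^2\le T^{-1}[h]_T^2\int_{-R}^{MT+R}|\zeta|^2$. Take expectations, divide by $M$ and let $M\to\infty$. This gives $E|Z_0|^2\le[h]_T^2$, which extends to all $h\in W$ by continuity.

For the reverse inequality use finite sums $\zeta(t)=\varepsilon\sum_kv_k\mathbf e((\lambda+k/T)t)$, where $\sum|v_k|^2=1$ and $\varepsilon$ is a random sign.

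Let $(a_j)_{j\ge0}$ lie in a separable Hilbert space $\mathcal H$. The Nehari–Page theorem [11, 12] states that the norm of $(a_{j+n})\colon\ell^2\to\ell^2(\mathcal H)$ is the least $L^\infty$ norm of an $\mathcal H$-valued function on the circle whose Fourier coefficients of index $j\ge0$ are $a_j$. Apply this with $\mathcal H=L^2[0,T]$ and use (1). The Fejér means of an extremal function have no larger norm, and their parts with $j\ge0$ tend to $a$ in $W$. Hence restricting $c$ to $W_-$ does not change the infimum. ∎

**Definition 2.** The *price* of a set $\mathcal T\subset(0,\infty)$ of candidate periods is
$$\Pi(\mathcal T)=\sup_{0\ne a\in W_+}\ \inf_{c\in W_-}\ \sup_{T\in\mathcal T}\frac{\Delta_T(\hat A_c)}{V_T(a)} .$$
We write $\Pi^*(\mathcal T)$ when the infimum is taken over all estimates.

Clearly $\Pi\ge1$ and $\Pi^*\le\Pi$. Both prices increase with $\mathcal T$ and are independent of the unit of time.

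## 3. Weighted inequalities and test functionals

Let $z=x+\mathrm iy$ range over the upper half-plane, where $\hat a$ is analytic. Denote the Poisson integral of $f$ by $\mathsf Pf$, and put
$$d\mu=4|\hat a'(z)|^2y\,dx\,dy.$$
The total mass of $\mu$ is $\|a\|_{L^2}^2$.

Suppose that $u\ge0$ is bounded and continuous on the closed half-plane, and smooth and subharmonic inside. Then
$$\iint y\,\nabla^2u\,dx\,dy\le\int u(x)\,dx.\tag{4}$$
If $u$ is periodic in $x$, the same holds with $x$ restricted to one period on both sides. Indeed, the Green potential of $\nabla^2u$ at $x_0+\mathrm iY$ equals $\mathsf Pu-u\le\mathsf Pu$. Integration in $x_0$ turns the Green function into $\min(y,Y)$, and we let $Y\to\infty$.

**Lemma 2.** *Let $T_i,D_i>0$ for $1\le i\le m$. Suppose that*
$$3\int(\mathsf P\sqrt w)^2d\mu\le\sum_iD_i\int_0^{1/T_i}w_i$$
*whenever $w=\sum w_i$ and each $w_i$ is positive, continuous and $1/T_i$-periodic. Then for every $\epsilon>0$ there is $c\in W_-$ with $[a-c]_{T_i}^2\le(1+\epsilon)D_i$ for all $i$.*

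*Proof.* We first show that
$$\inf_{c\in W_-}\int|\hat a-\hat c|^2w\le3\int(\mathsf P\sqrt w)^2d\mu.\tag{5}$$
By duality, the left side is the supremum of $|\int\hat a\bar F|^2$ over $F=\hat f$ with $f\in C_c^\infty(0,\infty)$ and $\int|F|^2/w\le1$. Put $v=\mathsf P\sqrt w$ and $\beta=F\,\partial_zv/v$. Since $v$ is harmonic,
$$\nabla^2\frac{|F|^2}{v^2}=\frac4{v^2}\big(|F'-2\beta|^2+2|\beta|^2\big)\ge\frac{4|F'|^2}{3v^2}.$$
So (4) gives $4\iint|F'|^2v^{-2}y\le3$. Now (5) follows from the identity $\int\hat a\bar F=4\iint\hat a'\overline{F'}\,y$ and the Cauchy–Schwarz inequality.

Let $P_\delta$ be the Poisson kernel at height $\delta$, and put $\Psi_i(c)=P_\delta*S_{T_i}|\hat a-\hat c|^2$. These are continuous functions on the circles $\mathbb R/T_i^{-1}\mathbb Z$, and they are pointwise convex in $c$.

We claim that some $c$ satisfies $\Psi_i(c)<(1+\epsilon/2)D_i$ everywhere, for all $i$. Otherwise the Hahn–Banach theorem gives nonnegative measures $\sigma_i$ on these circles, not all zero, such that
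$$\sum_i\int\Psi_i(c)\,d\sigma_i\ge(1+\epsilon/2)\sum_iD_i\|\sigma_i\|\qquad\text{for all }c.$$
Extend $\sigma_i$ periodically, and let $w_i$ be $P_\delta*\sigma_i$ plus a small positive constant. This contradicts (5) and the hypothesis.

For the $c$ just found, Jensen's inequality gives $[(a-c)e^{-2\pi\delta|t|}]_{T_i}^2\le(1+\epsilon/2)D_i$. Since $ae^{-2\pi\delta t}\to a$ in $W$, the kernel $ce^{-2\pi\delta|t|}$ has the required property for small $\delta$. ∎

**Lemma 3.** *Let $w$ be positive, continuous and $1/T$-periodic. For $p>1$ and $p'=p/(p-1)$,*
$$\int\big(\mathsf P(w^{1/p})\big)^pd\mu\le8p'\,V_T(a)\int_0^{1/T}w .$$

*Proof.* It suffices to prove the bound with $[h]_T^2$ in place of $V_T(a)$, for each $h=a-c$. By homogeneity assume $[h]_T=1$. Put $U=\mathsf P\hat h$, $s=S_T|U|^2$ and $q=S_T|\nabla U|^2$. The $\ell^2$-valued function $(U(z+k/T))_k$ is harmonic and has norm at most one. Therefore
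$$s\le1,\qquad\nabla^2s=2q,\qquad|\nabla s|^2\le4sq.$$
Let $v=\mathsf P(w^{1/p})$ and $g=4p'-1+s$, so that $4p's\le g\le4p'$. Completing the square, we obtain
$$\begin{aligned}\nabla^2(v^pg)&=p(p-1)v^{p-2}|\nabla v|^2g+2pv^{p-1}\nabla v\cdot\nabla s+2v^pq\\&\ge v^p\big(2q-p'|\nabla s|^2/g\big)\ge v^pq.\end{aligned}$$
The periodic form of (4) gives $\int_0^\infty\!\int_0^{1/T}v^pq\,y\,dx\,dy\le4p'\int_0^{1/T}w$. Finally $\partial_zU=\hat a'$, so $4|\hat a'|^2\le2|\nabla U|^2$. ∎

The lower bounds use sums of damped harmonics. For a finite family $(x_b,r_b)_{b\in B}$ of real frequencies and positive widths, put
$$a(t)=\sum_br_be^{-2\pi r_bt}\mathbf e(-x_bt)\quad(t\ge0),\qquad\hat a(\lambda)=\sum_b\frac{r_b}{2\pi(r_b-\mathrm i(\lambda-x_b))}.\tag{6}$$
Fix once and for all $\phi\in C_c^\infty(0,\infty)$ with $\int\phi(t)e^{-2\pi t}dt=1$. Write $\phi(t)=\int\psi(y)\mathbf e(yt)\,dy$, where $\psi$ is a Schwartz function.

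**Lemma 4.** *There is an absolute constant $C_0$ with the following property. If $|x_b-x_{b'}|\ge C_0|B|\max_\beta r_\beta$ for all $b\neq b'$, then the function (6) satisfies:*

(i) *$|\hat a|\le1$ and $|\hat a'|\le1/\min r_b$ on $\mathbb R$.*

(ii) *If $T\max r_b\le1$, then, with $I$ ranging over intervals,*
$$V_T(a)\lesssim\mathcal C_T:=\sup_I\frac1{|I|}\sum\{r_b:\ r_b\le|I|,\ x_b\in I+T^{-1}\mathbb Z\}.$$

(iii) *For every $b$ and every $h=a-c$ with $c\in W_-$, we have $\int|\psi(y)|\,|\hat h(x_b+r_by)|^2dy\gtrsim1$.*

*Proof.* (i) The term of $\hat a(\lambda)$ with $x_b$ nearest to $\lambda$ has modulus at most $1/(2\pi)$. The moduli of the others sum to at most $1/(\pi C_0)$. Differentiation multiplies the modulus of each term by at most $1/r_b$.

(ii) The unit vectors $f_b=\sqrt{4\pi r_b}\,e^{-2\pi r_bt}\mathbf e(-x_bt)$ of $L^2(0,\infty)$ have mutual inner products of modulus at most $2/(C_0|B|)$. So their Gram matrix has norm at most $2$. Put $G(z)=\sum g_nz^n$ and $z_b=e^{-2\pi Tr_b}\mathbf e(-Tx_b)$. The sum in (3) equals $\sum_b\sqrt{r_b/4\pi}\,G(z_b)f_b$. Hence
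$$V_T(a)\lesssim\sup_{\|G\|_{H^2}\le1}\sum_bTr_b|G(z_b)|^2.$$
Carleson's embedding theorem [20, Chapter II] states that $\int|G|^2d\sigma\lesssim\kappa\|G\|^2_{H^2}$ if $\sigma$ gives mass at most $\kappa\ell$ to each boundary box of side $\ell$ in the disc. Since $1-|z_b|\asymp Tr_b$, it applies to $\sigma=\sum Tr_b\delta_{z_b}$ with $\kappa\lesssim\mathcal C_T$.

(iii) We have
$$\int\psi(y)\hat h(x_b+r_by)\,dy=\int a(t)\mathbf e(x_bt)\phi(r_bt)\,dt.$$
The term $b$ of (6) contributes $1$. By integration by parts, a term $b'\ne b$ contributes at most $r_{b'}\|\phi'\|_{L^1}/(2\pi|x_b-x_{b'}|)$ in modulus. For large $C_0$ the integral therefore has modulus at least $1/2$. Apply the Cauchy–Schwarz inequality. ∎

For covariances, $K\le K'$ means that $K'-K$ is positive semidefinite.

**Lemma 5.** *Let $\xi$ be mean square continuous with zero mean. If $K_\xi\le DK_\zeta$ for some $\zeta\in\mathbf Y_T$ and $D\ge1$, then every estimate satisfies $E|A\xi-\hat A\xi|^2\le2D\,\Delta_T(\hat A)$.*

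*Proof.* Put $p=1/(2D)$. With probability $p$ take $\xi$. Otherwise take a centred Gaussian process with covariance $(K_\zeta-pK_\xi)/(1-p)$. The mixture has covariance $K_\zeta$, so it belongs to $\mathbf Y_T$. ∎

**Lemma 6.** *Let $0<\epsilon\le1/2$, and let $T_1,\dots,T_n$ be distinct real numbers with $n\ge4\epsilon^{-2d}$. There is $y\in\mathbb R^d$ such that the points $T_iy$ are $\epsilon$-dense in $\mathbb R^d/\mathbb Z^d$ in the maximum norm. In addition, any finitely many given nonzero linear forms can be made arbitrarily large in modulus at $y$.*

*Proof.* On the torus let $f(x)=\prod_j\epsilon^{-1}(1-|x_j|/\epsilon)_+$. Its Fourier coefficients $f_k$ are nonnegative, with $f_0=1$ and $\sum f_k=\epsilon^{-d}$. Take $y$ uniform on $[0,Y]^d$ and let $Y\to\infty$.

For $k\ne0$, the averages $\sigma_k=n^{-1}\sum_i\mathbf e(T_ik\cdot y)$ satisfy $E|\sigma_k|^2\to1/n$. Thus $\limsup E\sum_{k\ne0}f_k|\sigma_k|\le1/2$, and this sum is less than $1$ with probability at least $1/2-o(1)$. In that event $\sum_if(T_iy-\theta)>0$ for all $\theta$, which gives density. The linear forms exceed any fixed bound with probability $1-o(1)$. ∎

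## 4. Minimax estimation of a functional with finite horizon

**Theorem 1.** *There are absolute constants $C$ and $m_0$ such that the following hold.*

(a) *If $a\in W_+$ is supported on $[0,N]$, there is $c\in L^2[-N,0]$ with*
$$\Delta_T(\hat A_c)\le C\log(2+N/T)\,V_T(a)\qquad\text{for all }T>0.$$

(b) *Let $\mathcal T$ be any set of $m\ge m_0$ periods in an interval $[T_0,2T_0]$. There is a nonzero $a\in W_+$, supported on $[0,mT_0]$, such that every estimate, linear or not, satisfies*
$$\Delta_T(\hat A)\ge C^{-1}(\log m)\,V_T(a)\qquad\text{for some }T\in\mathcal T.$$

Taking $m=\lfloor N/T_0\rfloor$ in (b) shows that the order in (a) is sharp.

*Proof.* **Upper bound.** For any $h=a-c$ we have $\hat a'(x+\mathrm iy)=\widehat{hk}(x)$, where $k$ is either of the functions
$$2\pi\mathrm i\,t_+e^{-2\pi y|t|},\qquad2\pi\mathrm i\,(N-|t-N|)_+e^{-2\pi y|t|}.$$
Their transforms have $L^1$ norms at most $1/(2y)$ and $2\pi N$, respectively. By (2),
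$$S_T|\hat a'|^2(z)\lesssim V_T(a)\min(y^{-2},N^2).$$

Let $w>0$ be continuous and $1/T$-periodic, with integral $\omega$ over a period. At every height, $\mathsf Pw$ has the same integral over a period. For $y\ge1/T$ we also have $\mathsf Pw\lesssim T\omega$. Since $T\|a\|_{L^2}^2\le V_T(a)$,
$$\int\mathsf Pw\,d\mu\lesssim\omega V_T(a)\Big(1+\int_0^{1/T}\min(y^{-1},N^2y)\,dy\Big)\lesssim\omega V_T(a)\log(2+N/T).$$
For $w=\sum w_i$ we have $(\mathsf P\sqrt w)^2\le\sum\mathsf Pw_i$. So for any finite set of periods, Lemma 2 gives $c\in W_-$ that satisfies the bound in (a) on that set.

Multiply $a-c$ by the trapezoid $N^{-1}1_{[0,2N]}*1_{[-N,0]}$. It equals $1$ on $[0,N]$, and its transform has $L^1$ norm at most $\sqrt2$. After doubling the constant, we may therefore take $c\in L^2[-N,0]$. For each $T$, the kernels in $L^2[-N,0]$ that satisfy the bound form a bounded closed convex set. These weakly compact sets have the finite intersection property, so they have a common point.

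**Lower bound.** We construct a process that is a mixture over many periods and gives a large value of $A$. On the past, its covariance is dominated by a stationary one, for which $A$ is small.

Put $L=\lfloor(\log_2m)/106\rfloor$, $\epsilon=2^{-5L}$ and $\eta=2^{-3L}$. Throughout, $L$ is large. By the pigeonhole principle, we can choose a unit of time in $[T_0,2T_0]$ for which at least $\epsilon m\ge4\epsilon^{-20}$ periods lie in $[1,1+\epsilon]$.

*Step 1: the functional.* Let $B$ consist of the integer pairs $b=(l,s)$ with $1\le l\le L$ and $|s|\le3L^5$. Then $|B|\le7L^6$. For $u\in[-L^4,L^4]^2$ put
$$r_b=2^{-L-l},\qquad v_b=v_b(u)=u_1+lu_2-s .$$
We have $|v_b|\le5L^5$ and $|r_bv_b^3|\le1/10$. Expand
$$r_bv_b^3=2^{-2L}\sum_jk_{bj}u^j$$
in the ten monomials $u^j$ of degree at most three. The vectors $(k_{bj})_j\in\mathbb Z^{10}$ are distinct, and $\sum_j|k_{bj}|\le125L^{15}2^L$.

Apply Lemma 6 with $d=10$ to the periods in $[1,1+\epsilon]$, and set $x_b=-\sum_jk_{bj}y_j$. We may require $|x_b-x_{b'}|\ge2^L$ for $b\ne b'$. Define $a$ by (6). Lemma 4 applies to it.

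For each $u$, choose one of these periods, $T=T(u)$, such that $Ty_j$ is within $\epsilon$ of $2^{-2L}u^j$ modulo $1$ for all $j$. Put $\lambda_b=x_b+r_bv_b^3$. Then
$$T\lambda_b=-\sum_jk_{bj}(Ty_j-2^{-2L}u^j)+(T-1)r_bv_b^3,$$
and hence
$$\operatorname{dist}(\lambda_b,T^{-1}\mathbb Z)\le\eta\qquad(b\in B).\tag{7}$$

*Step 2: the error for a known period.* Let $T=T(u)$. By (7), $x_b$ is congruent modulo $1/T$ to a point of $[-1/5,1/5]$ within $\eta$ of $-r_bv_b^3$. For an interval $I$, the set $(I+T^{-1}\mathbb Z)\cap[-1/5,1/5]$ is covered by two intervals of length $|I|$.

Fix $l$ with $r=2^{-L-l}\le|I|$. As $s$ varies, $v_b$ takes distinct values in a coset of $\mathbb Z$. Since $\eta\le r$, at most $C(|I|/r)^{1/3}$ values of $s$ give $x_b\in I+T^{-1}\mathbb Z$. Summing $r^{2/3}|I|^{1/3}$ over these $l$ gives $\mathcal C_T\lesssim1$. Thus
$$V_{T(u)}(a)\lesssim1\qquad\text{for all }u.\tag{8}$$
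Fix an estimate and put $R=\max_u\Delta_{T(u)}(\hat A)$. We show that $R\gtrsim L$.

*Step 3: the process.* Let $u$ be random with density
$$\rho(u)=L^{-8}(1-|u_1|/L^4)_+(1-|u_2|/L^4)_+,$$
and let $\varepsilon$ be an independent random sign. Put $\gamma(v)=3v^2\psi(v^3)$. This is a Schwartz function, and
$$\int\gamma(v)\mathbf e(v^3t)\,dv=\phi(t),\qquad\sup_v\sum_{s\in\mathbb Z}|\gamma(v-s)|\lesssim1.\tag{9}$$
Define
$$\xi(t)=\varepsilon\sum_b\gamma(v_b)\,\frac1{2\eta}\int_{-\eta}^\eta\mathbf e((\lambda_b+\theta)t)\,d\theta .$$
By Lemma 4(i), (9) and the separation of the $x_b$, uniformly in $u$,
$$\varepsilon A\xi=\sum_b\frac{\gamma(v_b)}{2\pi(1-\mathrm iv_b^3)}+o(L).$$

Let $\rho_l$ be the density of $u_1+lu_2$. The variable $u_1$ is uniform modulo $1$. Hence $\sum_{|s|\le3L^5}\rho_l(v+s)$ equals $1$ for $|v|\le L^5$ and lies in $[0,1]$ for all $v$. Moreover,
$$\int\frac{\gamma(v)\,dv}{2\pi(1-\mathrm iv^3)}=\int\phi(t)e^{-2\pi t}dt=1.$$
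Each $l$ therefore contributes $1+o(1)$ to the expectation, and
$$E(\varepsilon A\xi)=L+o(L).\tag{10}$$

Now fix $u$ and $T=T(u)$. By (7), $\lambda_b=n_b/T+\delta_b$ with distinct integers $n_b$ and $|\delta_b|\le\eta$. With an independent $\theta$ uniform on $[-2\eta,2\eta]$, consider
$$\zeta(t)=2\varepsilon\sum_b\gamma(v_b)1_{\{|\theta-\delta_b|\le\eta\}}\mathbf e((\theta+n_b/T)t).$$
This process is PC with period $T$ and has average variance at most $CL$. Its mean over $\theta$ is $\xi$, so $K_\xi\le K_\zeta$ conditionally on $u$. Apply Lemma 5 and then average over $u$:
$$E|A\xi-\hat A\xi|^2\lesssim LR.\tag{11}$$

*Step 4: the covariance on the past.* Let $H(\lambda)=\sum_jc_j\mathbf e(\lambda t_j)$ be a finite sum with all $t_j\le0$. Put $F_b(v)=\gamma(v)H(x_b+r_bv^3)$. By (9), $\int F_b=0$. We estimate $E|\sum_bF_b(v_b)|^2$.

By (9) and the Cauchy–Schwarz inequality, the pairs $b,b'$ with $l=l'$ contribute at most
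$$C\sum_bE\,|\gamma(v_b)|\,|H(\lambda_b)|^2.$$
If $l\ne l'$, use $(v,v')=(v_b,v_{b'})$ as coordinates in the $u$-plane. Since $\int F_b=0$,
$$E\,F_b(v_b)\overline{F_{b'}(v_{b'})}=\frac1{|l-l'|}\iint F_b(v)\overline{F_{b'}(v')}\,\big[\rho(u(v,v'))-\rho(u(0,0))\big]\,dv\,dv'.$$
The Lipschitz constant of $\rho$ is $O(L^{-12})$, and $|u(v,v')-u(0,0)|\lesssim L(|v|+|v'|)$. So the bracket is $O(L^{-11}(1+|v|)(1+|v'|))$. By the Cauchy–Schwarz inequality, all pairs with $l\ne l'$ together contribute at most
$$CL^{-11}|B|\sum_b\int(1+|v|)\,|\gamma(v)|\,|H(x_b+r_bv^3)|^2dv.$$

The two bounds add up to $\int|H|^2d\sigma_0$, where $\sigma_0$ is a positive measure independent of $H$. Its mass is at most $C(L+L^{-11}|B|^2)\lesssim L$. Let $\sigma$ be the convolution of $\sigma_0$ with the uniform law on $[-\eta,\eta]$. Applying the bound to $H(\cdot+\theta)$ and using Jensen's inequality, we get
$$E\Big|\sum_jc_j\xi(t_j)\Big|^2\le\int|H|^2d\sigma,\qquad\sigma(\mathbb R)\lesssim L.\tag{12}$$

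*Step 5: a second process with the same past.* Let $\zeta_0$ be a centred stationary process with spectral measure $\sigma$. Let $P_-$ be the orthogonal projection onto the closed span of $\zeta_0(t)$, $t\le0$. By (12), the map $\zeta_0(t)\mapsto\xi(t)$, $t\le0$, extends to a linear contraction $\Theta$ on this span. Put $\xi_1(t)=\Theta P_-\zeta_0(t)$.

The process $\xi_1$ is centred and mean square continuous. It agrees with $\xi$ on the past, so $\hat A\xi_1=\hat A\xi$ almost surely. Also $K_{\xi_1}\le K_{\zeta_0}$ on the whole line. Lemmas 5 and 4(i) give
$$E|A\xi_1-\hat A\xi|^2\lesssim LR,\qquad E|A\xi_1|^2\le\int|\hat a|^2d\sigma\lesssim L.$$
Together with (10), (11) and the triangle inequality, these yield $L\lesssim\sqrt{LR}+\sqrt L$. Hence $R\gtrsim L$.

Finally, cut off $a$ at $t=2^{3L}\le m/2$. The discarded part has $W$-norm at most $C|B|\exp(-2^L)\le1$. By (2) and Lemma 1, the square roots of all errors for the periods $T(u)$ change by $O(1)$. Thus (8) and the bound $R\gtrsim L$ remain true. In the original unit of time, the support lies in $[0,mT_0]$. ∎

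## 5. Minimax estimation for an arbitrary set of periods

For widely spaced periods we need two more lemmas.

**Definition 3.** A *scheme* consists of a finite set $B$, dyadic intervals $J_b\subset[0,1)$ for $b\in B$, and finitely many partitions $\mathcal P_i$ of $B$. Its constants are
$$\kappa_i=\max_{Q\in\mathcal P_i}\ \sup_{J\text{ dyadic}}\frac1{|J|}\sum_{b\in Q,\ J_b\subset J}|J_b| .$$
Periods $T_i$ *realize* the scheme if there are disjoint finite sets $X_b\subset\mathbb R$, all of the same size $M\geq1$, such that for each $i$:

- **(R1)** A coset of $T_i^{-1}\mathbb Z$ meets each $X_b$ at most once, and all $b$ for which it meets $X_b$ lie in one block of $\mathcal P_i$.
- **(R2)** For each $Q\in\mathcal P_i$, the set $\bigcup_{b\in Q}X_b$ is covered by $3M$ such cosets.

Write $\omega_J(\theta)=(1+\operatorname{dist}(\theta,J)/|J|)^{-2}$.

**Lemma 7.** *Suppose that periods from $\mathcal T$ realize a scheme and that $\Pi=\Pi(\mathcal T)<\infty$. Then there are continuous functions $\Phi_b\ge0$ on $\mathbb R$ such that*
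$$\sum_{b\in Q}\Phi_b\lesssim\Pi\kappa_i\quad(Q\in\mathcal P_i),\qquad\int\Phi_b\,\omega_{J_b}\gtrsim|J_b|\quad(b\in B).\tag{13}$$

*Proof.* Let $X=\bigcup X_b$, and let $\theta_b$ be the centre of $J_b$. Form (6) with one term for each $b$ and each $x\in X_b$, of frequency $x+\eta\theta_b$ and width $\eta|J_b|$. Lemma 4 applies when $\eta>0$ is small.

Choose $\delta>0$ smaller than all gaps in all the discrete sets $X+T_i^{-1}\mathbb Z$. If $|I|+\eta<\delta$, then $I-[0,\eta]$ contains at most one point of $X+T_i^{-1}\mathbb Z$. By (R1), the terms counted for $I$ in $\mathcal C_{T_i}$ then come from distinct elements of one block. Their intervals $J_b$ lie in an interval of length $2|I|/\eta$. Applying the definition of $\kappa_i$ to the maximal ones among them gives $\sum\eta|J_b|\le2\kappa_i|I|$.

For longer $I$, the quotient in $\mathcal C_{T_i}$ is at most $\eta|X|/(\delta-\eta)$, which is at most $1\le\kappa_i$ for small $\eta$. So $V_{T_i}(a)\lesssim\kappa_i$.

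Choose $h=a-c$ with $[h]_{T_i}^2\le2\Pi V_{T_i}(a)$ for all $i$, and put
$$\Phi_b(\theta)=\frac1M\sum_{x\in X_b}|\hat h(x+\eta\theta)|^2.$$
The first bound in (13) follows from (R2), and the second from Lemma 4(iii). ∎

**Lemma 8** ([18, 19])**.** *Let $L\ge0$ be an integer and $d=2^L-1$. There is a finite family of dyadic rectangles $R\subset[0,1)^2$, possibly with repetitions, whose sides are at least $2^{-d}$ and which satisfies*
$$\sum|R|=1,\qquad\Big|\bigcup R\Big|\le\frac4{L+4},\qquad\sum_{R\subset R_0}|R|\le|R_0|$$
*for every dyadic rectangle $R_0$.*

*Proof.* We recall the argument in order to record the bound on the sides. For $L=0$ take the unit square. Given a family for $L$, take its images under the maps
$$(x,y)\mapsto(k2^{-d}+2^{-d-1}x,\ y),\qquad(x,y)\mapsto(x,\ k2^{-d}+2^{-d-1}y),\qquad0\le k<2^d.$$
The new sides are at least $2^{-2d-1}$, and the areas of the rectangles of each kind sum to $1/2$.

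If $R_0$ has a side shorter than $2^{-d}$, it contains rectangles from at most one image, and the induction hypothesis applies. Otherwise each kind contributes at most $|R_0|/2$.

Let $\sigma$ be the area of the old union. The unions of the two kinds each have area $\sigma/2$. They depend on disjoint sets of binary digits of $(x,y)$, so they are independent events. The new area is $\sigma'=\sigma-\sigma^2/4$, and $1/\sigma'\ge1/\sigma+1/4$. ∎

**Theorem 2.** *For every set $\mathcal T=\{T_1,\dots,T_m\}$ of $m\ge2$ distinct positive numbers,*
$$C^{-1}\log m\le\Pi(\mathcal T)\le131\,(2+\log m),$$
*where $C$ is absolute. Moreover, for every $a\in W_+$ and all $\alpha_i>0$ with $\sum\alpha_i\le1$, there is one linear estimate such that*
$$\Delta_{T_i}(\hat A_c)\le131\Big(2+\log\frac1{\alpha_i}\Big)V_{T_i}(a),\qquad i=1,\dots,m.$$

*Proof.* **Upper bound.** Put $p_i=1+1/\log(e/\alpha_i)$. Then $1<p_i\le2$ and $p_i'=2+\log(1/\alpha_i)$. For $w=\sum w_i$ as in Lemma 2, we claim that
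$$(\mathsf P\sqrt w)^2\le2e\sum_i\big(\mathsf P(w_i^{1/p_i})\big)^{p_i}.\tag{14}$$
Fix $z$, and let $s_i$ be the $i$th term of the sum at $z$. Put $f_i=(w_i/s_i)^{1/p_i}$ and $F=1+\sum\alpha_if_i$. Then $\mathsf Pf_i(z)=1$ and $\mathsf PF(z)\le2$. Also
$$f_i^{p_i-1}\le(F/\alpha_i)^{p_i-1}\le eF.$$
Hence $w\le eF\sum s_if_i$, and the Cauchy–Schwarz inequality proves (14).

By (14) and Lemma 3, the hypothesis of Lemma 2 holds with $D_i=48e\,p_i'V_{T_i}(a)$. Since $48e<131$, the weighted bound follows. The choice $\alpha_i=1/m$ gives the upper bound for $\Pi=\Pi(\mathcal T)$.

**Lower bound.** Since $\Pi\ge1$, we may assume that $m$ is large. Put $n=\lfloor m^{1/9}\rfloor$. We prove that $\Pi\gtrsim\log n$.

If some interval $[2^k,2^{k+1})$ contains $n$ periods, Theorem 1(b) applies. Otherwise at least $n^8$ of these intervals contain a period. We can then select $n^2$ periods such that the larger of any two is at least $2^{n^5}$ times the smaller.

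Among the selected periods, draw an arrow $T\to T'$ if $T>T'$ and $qT/T'\in\mathbb Z$ for some integer $1\le q\le2^{n^3}$. Label each period by the number of vertices in the longest directed path starting there. Either some path has $n$ vertices, or $n$ periods share a label and so have no arrows between them. This leaves two cases. In each we renumber the periods.

*Case 1: $n$ periods with no arrows.* Here
$$qT_i/T_j\notin\mathbb Z\qquad(i\ne j,\ \ 1\le q\le2^{n^3}).\tag{15}$$
For $T_i<T_j$ this holds because $0<qT_i/T_j<1$.

Let $L$ be the largest integer with $(L+1)2^L\le n$. Let $B$ be the set of dyadic intervals $J\subset[0,1)$ of length at least $2^{-L}$, each serving as its own $J_b$. Then $|B|\le n$. For every $J_0\in B$ of length $2^{-L}$ and every $0\le j\le L$, form a partition consisting of the block
$$Q(J_0,j)=\{J\in B:\operatorname{dist}(J,J_0)\le2^j|J|\}$$
and singletons. This block has at most $5\cdot2^j$ intervals of each length. The constant of the partition is therefore at most $\sum_{k\ge0}\min(1,5\cdot2^{j-k})\lesssim j+1$. Enumerate these blocks as $Q_i$; there are at most $n$ of them.

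To realize this scheme, put
$$\mathcal E=\{(i,\beta):\beta\in Q_i\},\qquad K=n^2\ge|\mathcal E|,\qquad R=\lfloor2^{n^3}/K\rfloor.$$
Choose independent random variables $y_b$, uniform on $[0,1]$, and $g_{i\beta}$, uniform on $T_i^{-1}\{1,\dots,R\}$. Define
$$X_b=\Big\{y_b+\sum_{(i,\beta)\in\mathcal E}s_{i\beta}(g_{i\beta}-y_\beta):\ s_{i\beta}\in\{0,\dots,K-1\}\Big\}.$$

The difference of the expressions with distinct indices $(b,s)$ and $(b',s')$ is a nonzero linear form in the random variables. It vanishes with probability at most $1/R$. Fix $i$. There are three possibilities.

- The form involves some $y_\beta$. Then it lies in $T_i^{-1}\mathbb Z$ with probability zero.
- It involves some $g_{j\beta}$ with $j\ne i$. The coefficient has modulus less than $K$. Given the other variables, (15) shows that at most one value of $g_{j\beta}$ puts the form in $T_i^{-1}\mathbb Z$. This has probability at most $1/R$.
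- It involves only the variables $g_{i\beta}$. Cancellation of the $y$ terms gives the identity of forms $y_b-y_{b'}=\sum_{\beta\in Q_i}(s_{i\beta}-s'_{i\beta})y_\beta$. Since the indices are distinct, this forces $b\ne b'$ and $b,b'\in Q_i$.

There are at most $(n+1)(nK^K)^2<R$ unwanted events, so some choice avoids them all. For this choice the $X_b$ are disjoint, have size $M=K^{|\mathcal E|}$, and satisfy (R1).

If $b\in Q_i$, each point of $X_b$ is congruent modulo $T_i^{-1}\mathbb Z$ to a sum $\sum s_{j\beta}(g_{j\beta}-y_\beta)$ with $-1\le s_{j\beta}<K$. There are at most $(K+1)^{|\mathcal E|}\le3M$ such sums. This proves (R2), which is trivial for singletons.

Take the functions $\Phi_J$ from Lemma 7. Given $\theta\in\mathbb R$, let $J_0$ be a nearest interval of length $2^{-L}$ in $B$. Every $J$ lies in $Q(J_0,L)$. If $j$ is the least index with $J\in Q(J_0,j)$, then $\omega_J(\theta)\lesssim4^{-j}$. Thus
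$$\sum_J\Phi_J(\theta)\omega_J(\theta)\lesssim\Pi\sum_j(j+1)4^{-j}\lesssim\Pi.$$
For $|\theta|\ge2$ this sum is $O(\Pi/\theta^2)$, because $\Phi_J\lesssim\Pi$, $\omega_J(\theta)\le4|J|^2/\theta^2$ and $\sum|J|^2\le2$. Integrating and using (13), we obtain
$$L+1=\sum_J|J|\lesssim\Pi.$$

*Case 2: a path with $n$ vertices.* Let $L$ be the largest integer with $2^L\le n$, and put $d=2^L-1$. We have periods $T_0>\dots>T_d$ and integers $1\le q_t\le2^{n^3}$ with
$$T_{t-1}/T_t\ge2^{n^5},\qquad q_tT_{t-1}/T_t\in\mathbb Z.$$

For every rectangle $I\times J$ of Lemma 8, put $2^d|I|$ elements $b$ into $B$, with $I_b=I$ and $J_b=J$. Then $\sum_b|J_b|=2^d$ and $|B|\le4^d$.

For $0\le t\le d$, let $\mathcal P_t$ consist of the nonempty sets $Q_I=\{b:I_b\subset I\}$, with $I$ dyadic of length $2^{-t}$, and the remaining singletons. Lemma 8 gives $\kappa_t\le2^{d-t}$. Let $\mathcal P_{d+1}$ be the auxiliary partition into singletons. Each of these partitions refines the preceding one.

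Number the blocks of $\mathcal P_{t+1}$ by integers in $[0,|B|)$, and let $\iota_t(b)$ be the number of the block containing $b$. Put
$$g_t=\frac{q_1\cdots q_t}{T_t},\qquad x_b=\sum_{t=0}^d\iota_t(b)g_t .$$
Then $g_t\in T_s^{-1}\mathbb Z$ for $t\ge s$, and
$$|B|\sum_{t<s}g_t\le\frac{4^n\,n\,2^{n^4}}{T_{s-1}}<\frac1{T_s}\qquad(1\le s\le d).\tag{16}$$

Consider $D_s=\sum_{t<s}(\iota_t(b)-\iota_t(b'))g_t$. It vanishes if $b$ and $b'$ share a block of $\mathcal P_s$. Otherwise its last term has modulus at least $1/T_{s-1}$, so $D_s\ne0$ by (16). Taking $s=d+1$ shows that the $x_b$ are distinct.

For $s\le d$ we have $x_b-x_{b'}\equiv D_s$ modulo $1/T_s$, and $|D_s|<1/T_s$. So $x_b$ and $x_{b'}$ are congruent exactly when $b$ and $b'$ share a block of $\mathcal P_s$. The sets $X_b=\{x_b\}$ therefore realize the scheme with partitions $\mathcal P_0,\dots,\mathcal P_d$.

For dyadic $I\subset[0,1)$ with $|I|\ge2^{-d}$, put
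$$U_I=\bigcup_{I_b\supset I}J_b,\qquad G_I=(\mathcal M1_{U_I})^2,$$
where $\mathcal M$ is the uncentred Hardy–Littlewood maximal operator. Then $\omega_{J_b}\le G_{I_b}$. Since $\mathcal M$ is bounded on $L^2(\mathbb R)$, we also have $\int G_I\lesssim|U_I|$.

Let $w_I=G_I-G_{I'}\ge0$, where $I'$ is the parent of $I$, and let $w_{[0,1)}=G_{[0,1)}$. Thus $G_{I_b}=\sum_{I\supset I_b}w_I$. By (13),
$$\begin{aligned}2^d&\lesssim\sum_b\int\Phi_bG_{I_b}=\sum_I\int w_I\sum_{b\in Q_I}\Phi_b\lesssim\Pi\,2^d\sum_I|I|\int w_I\\&=\Pi\,2^d\sum_{|I|=2^{-d}}|I|\int G_I\lesssim\Pi\,2^d\sum_{|I|=2^{-d}}|I|\,|U_I|.\end{aligned}$$
The last sum is the area of the union of the rectangles, which is at most $4/(L+4)$. Hence $\Pi\gtrsim L$.

In both cases $L\asymp\log n$, which completes the proof. ∎

**Corollary.** *Let $m$ be sufficiently large. If $\mathcal T=\{1,\dots,m\}$, or if $\mathcal T$ is any set of $m$ periods in an interval $[T_0,2T_0]$, then $\Pi^*(\mathcal T)\asymp\Pi(\mathcal T)\asymp\log m$. Every infinite set of periods has $\Pi=\infty$, and every interval of positive length has $\Pi^*=\infty$.*

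*Proof.* Combine Theorems 1(b) and 2 with monotonicity in $\mathcal T$. For $\{1,\dots,m\}$, use the periods in $[m/2,m]$. ∎

## 6. Conclusions

For PC processes of bounded average variance, an unknown period multiplies the minimax error by a logarithmic factor in the worst case. With $m$ candidate periods, the factor for linear estimates has exact order $\log m$, whatever the arithmetic relations between the periods. For functionals with horizon $N$, one linear estimate, using only the last $N$ units of time, serves all periods $T$ with a factor $O(\log(2+N/T))$. For periods of comparable size, nonlinear estimates improve neither order.

The lower bound for nonlinear estimates uses mixtures of processes, which the second-order classes $\mathbf Y_T$ permit. It makes no assertion about Gaussian or ergodic subclasses. We have not determined $\Pi^*$ for widely spaced periods such as $1,2,4,\dots,2^{m-1}$.
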